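# Sharp Worst-Case Rates of Hindsight Loss for Overbooking and Capacity Control on a Network

Claude

*Autonomous unpublished manuscript*

Karaesmen and van Ryzin (2004) showed that a static allocation policy is asymptotically optimal, in ratio, for a two-stage approximation of the network overbooking problem. We determine how small the additive loss can be in the exact problem, measured against a controller who knows all requests in advance. As in their model, no-shows occur after booking ends, the overbooking cost is a sum of convex leg costs, and demand superposes $k$ independent copies of an arrival process with finite variance. Suppose that each product's expected remaining demand is at least a constant times the $\theta$-th power of the total, where $\theta\ge1$, and that remaining demand satisfies a moment bound. For binomial or Poisson show demand and capacities proportional to $k$, we prove that the best worst-case loss has exact order $k^{1/2-1/(2\theta-1)}$. It is therefore of order $k^{-1/2}$ for stationary Poisson arrivals, and it vanishes throughout the class if and only if $\theta<3/2$. For random show rates with a bounded density, the exact order is $k^{-1/(2\theta-1)}$. One bid-price policy with $O(\log k)$ updates attains these rates on every network, with no restriction on fare ties or degeneracy. Without the two demand conditions, it loses $O(\sqrt k)$ under binomial or Poisson show demand and $O(1)$ under random show rates.

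## 1. Introduction

An airline that overbooks does not face a hard capacity constraint while it is selling. It faces an expected cost of denied service, which rises gradually as reservations accumulate. Overbooking models describe this cost, and capacity control models decide which requests are worth incurring it for. Karaesmen and van Ryzin (2004), hereafter KvR, coordinate the two by fixing a virtual capacity for each leg and then allocating it among products.

Their main result (Theorem 1) concerns the primal allocation (PA) policy. When demand and capacity are scaled by $k$, the ratio of its net revenue to the optimal value of the two-stage problem tends to one. The proof bounds the difference by $O(\sqrt k)$. KvR point out two limitations: the difference need not shrink, and they have no corresponding result for bid prices.

We address both, for the exact problem and against the stronger hindsight benchmark. The loss turns out to be a product of two factors. The first is the *curvature* of the overbooking cost, which is of order $k^{-1/2}$ or $k^{-1}$ in the standard models. The second is the square of the forecast error that remains when some product has too little demand left to correct for it. That factor depends on how unevenly the products' demands run out, which we measure by an exponent $\theta$.

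Theorem 1 bounds the loss of a bid-price policy in these terms. It needs only KvR's assumptions for its weakest conclusion, and a condition on booking curves and moments for its strongest. Theorem 2 gives matching lower bounds on single-leg instances. It also shows that PA can fall short of the optimal policy by order $\sqrt k$ on instances where our loss tends to zero.

Section 2 reviews related work. Section 3 describes the model, and Section 4 defines the policy. The upper and lower bounds are in Sections 5 and 6, and Section 7 concludes. Proofs not given in the text are in the Appendix.

## 2. Literature review

For capacity control without overbooking, fluid-scale guarantees go back to Talluri and van Ryzin (1998) and Cooper (2002). Reiman and Wang (2008) obtain $o(\sqrt k)$ loss, and Jasin and Kumar (2012) obtain $O(1)$ under non-degeneracy. Arlotto and Gurvich (2019), for one resource, and Bumpensanti and Wang (2020) and Vera and Banerjee (2021), for networks, obtain $O(1)$ against hindsight without that assumption. Banerjee and Freund (2025) give general conditions for bounded loss and study how it depends on the arrival process. Li and Zhang (2026) obtain bounded loss with a first-order method under several nonstationary and dependent arrival models.

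For networks with overbooking, Kunnumkal et al. (2012) give an asymptotically optimal policy, and Dai et al. (2019) prove an $O(\sqrt k)$ loss bound. The closest result to ours is that of Freund and Zhao (2023), who prove $O(1)$ loss against hindsight on a single leg with i.i.d. requests. These papers allow features that we do not, such as binomial no-shows with product-specific probabilities or cancellations during booking. On the common ground of one leg, i.i.d. requests, one show probability in $(0,1)$ and capacity proportional to $k$, we improve the $O(1)$ bound to $O(k^{-1/2})$. Our bound also holds on networks.

We use several existing ideas. The telescoping of hindsight values, and the rule of accepting a product when at least half of its forecast demand is allocated, come from Vera and Banerjee (2021). Jasin and Kumar (2013) show that re-solving does not improve the order of loss of the usual linear programming bid prices. We avoid this by a quadratic perturbation, a device applied to bid prices by Akan and Ata (2009) and Ata and Akan (2015). Our sensitivity lemma adapts the proximity arguments of Cook et al. (1986) and Hochbaum and Shanthikumar (1990), using the circuit imbalance measure surveyed by Ekbatani et al. (2022). The additions here are a sample-path bound proportional to curvature and the sharp exponents that follow from it.

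## 3. An Overview of the Model

### 3.1 Network, Demand and Benchmark

There are $m$ legs and $n$ products. Product $j$ has fare $r_j\ge0$ and uses the column $a_j$ of a matrix $A\in[0,1]^{m\times n}$. KvR take $A$ to be an incidence matrix.

A *stream* is an $n$-type point process on $(0,T]$. Let $\mu_j(t)$ be its expected number of product-$j$ requests in $(t,T]$, and put $M(t)=\sum_j\mu_j(t)$. Let $F(t)$ be its random total number of requests in $(t,T]$. As in KvR, we assume throughout that $E[F(0)^2]<\infty$ and that each $\mu_j$ is continuous. Requests within a stream may be dependent across time and products, and may arrive in groups. Demand is the superposition of $k$ independent copies of the stream. We write $D(t)$ for its vector of requests in $(t,T]$.

A non-anticipating policy $\pi$ accepts a vector $N^\pi\le D(0)$. Its net revenue is
$$r\cdot N^\pi-C(AN^\pi),\qquad C(u)=\sum_{i=1}^m C_i(u_i),$$
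where the expected overbooking costs $C_i:\mathbb R\to\mathbb R_+$ are convex and non-decreasing. Let $\nu^{**}$ be the optimal expected net revenue, which is the value of problem (6) of KvR. Let $\nu$ be the value of their two-stage problem (7). Define
$$\Phi(y,D)=\max\{r\cdot x-C(y+Ax):0\le x\le D\},\qquad \nu^{HO}=E[\Phi(0,D(0))].$$
The hindsight value $\nu^{HO}$ is that of a controller who knows the requests but not the no-shows. Since $\nu\le\nu^{**}\le\nu^{HO}$, any upper bound on
$$\mathrm{Loss}(\pi)=\nu^{HO}-E[r\cdot N^\pi-C(AN^\pi)]$$
also bounds the shortfall from $\nu^{**}$ and from $\nu$.

Our strongest bound uses the following condition, for a given $\theta\in[1,\infty)$.

**Condition $(B_\theta)$.** There are $\beta,B>0$ and $\alpha>2+1/\theta$ such that, for all $j$ and $t$,
$$\mu_j(t)\ge\beta M(t)^\theta\qquad\text{and}\qquad E[F(t)^\alpha]\le B\,M(t).$$

The second inequality holds for Poisson streams with arbitrary intensities, and for any stream with a bounded number of requests. The first holds with $\theta=1$ if every product keeps a fixed positive share of the remaining demand. More generally, if product $j$ has intensity comparable to $(T-t)^{\gamma_j}$ with $\gamma_j\ge0$, it holds with $\theta=(1+\max_j\gamma_j)/(1+\min_j\gamma_j)$.

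The discrete-time model with $k$ i.i.d. requests is included, with $\theta=1$. Give each stream one request at a uniform time. A discrete-time controller can simulate these times by sorting $k$ uniform variables.

### 3.2 Overbooking Models and Their Curvature

We call $L>0$ a *curvature bound* for $C$ if, for every leg $i$ and all real $u,u'$,
$$|\lambda-\lambda'|\le L(|u-u'|+1)\quad\text{for all }\lambda\in\partial C_i(u),\ \lambda'\in\partial C_i(u').\tag{1}$$

KvR consider three models. In each, a leg with integer capacity $c\ge1$ and penalty $q>0$ has cost $qE[(Z(u)-c)^+]$ for $u\ge0$. We set the cost to zero for $u<0$.

- *Binomial model.* $Z(u)$ is binomial with parameters $u$ and $p\in(0,1)$. The cost is interpolated linearly between integers.
- *Poisson model.* $Z(u)$ is Poisson with mean $pu$, where $p\in(0,1]$. This is the model in KvR's Theorem 1.
- *Rate model.* $Z(u)=\xi u$ for a random show rate $\xi\in[0,1]$, which we assume has a bounded density $\psi$.

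In the last two models, product-specific show probabilities $p_j$ can be included by replacing $a_j$ with $p_ja_j$.

**Lemma 1** *The leg cost has curvature bound $K/\sqrt c$ in the binomial and Poisson models, and $K/c$ in the rate model. The constant $K$ depends only on $q$ and on $p$ or $\sup\psi$.*

With capacities $kc_i$, we may therefore take $L=O(\chi_k)$, where
$$\chi_k=k^{-1/2}\ \text{ (binomial and Poisson models)},\qquad \chi_k=k^{-1}\ \text{ (rate model)}.$$

## 4. A Bid-Price Policy

The policy uses the forecast $d_j(t)=1+k\mu_j(t)$ and a deterministic schedule $0=t_0<\dots<t_H=T$. Given $t_h<T$, let $t_{h+1}$ be the first time at which $d_j(t)\le\frac34d_j(t_h)$ for some $j$. If there is no such time, let $t_{h+1}=T$. Write $d^h=d(t_h)$. By continuity, and because $d_j\ge1$,
$$d^{h+1}\ge\tfrac34d^h,\qquad H\le1+\sum_j\frac{\log(1+k\mu_j(0))}{\log(4/3)}.\tag{2}$$

Fix a curvature bound $L$ and a number $\eta$ with $0<\eta\le L/(kH)$. At time $t_h$, let $y$ be $A$ times the vector of reservations on hand, and let $d=d^h$. Solve the concave program
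$$\max_{0\le x\le d}\ \ r\cdot x-C(y+Ax)-\eta\sum_j\frac{(x_j-d_j/2)^2}{d_j}.\tag{3}$$
Let $\hat x$ be its unique solution, and put $\tilde r_j=r_j-\eta(2\hat x_j/d_j-1)$. The optimality conditions give a vector $\lambda\in\partial C(y+A\hat x)$ such that
$$\tilde r_j\ge a_j\cdot\lambda\ \text{ if }\hat x_j>0,\qquad \tilde r_j\le a_j\cdot\lambda\ \text{ if }\hat x_j<d_j.\tag{4}$$
During period $h$, which is the interval $(t_h,t_{h+1}]$, the policy accepts a request for product $j$ exactly when $r_j\ge a_j\cdot\lambda$. We then call $j$ *open*, and otherwise *closed*. We denote this policy by $\pi^{BP}$.

The vector $y+A\hat x$ is a planned virtual capacity, and $\lambda$ is the marginal overbooking cost there. This is KvR's coordination condition. Here, however, the virtual capacity is revised and is never enforced as a limit. The quadratic term serves to break ties, as the next result shows.

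**Proposition 1** *Product $j$ is open if and only if $\hat x_j\ge d_j/2$. Moreover, $\|\tilde r-r\|_\infty\le\eta$, and $\hat x$ maximizes $\tilde r\cdot x-C(y+Ax)$ over $0\le x\le d$.*

**Proof** If $\hat x_j\ge d_j/2$, then $r_j\ge\tilde r_j\ge a_j\cdot\lambda$ by (4). If $\hat x_j<d_j/2$, then $r_j<\tilde r_j\le a_j\cdot\lambda$. The bound on $\tilde r-r$ follows from $0\le\hat x\le d$. Finally, (4) is a sufficient optimality condition for the stated concave problem. ∎

## 5. Analysis of the Policy

### 5.1 Analysis Along a Sample Path

An *elementary vector* of the subspace $\{(x,Ax):x\in\mathbb R^n\}$ is a nonzero member with minimal support. Up to scaling there are finitely many. Let $\kappa\ge1$ be the largest ratio between the absolute values of two nonzero entries of an elementary vector. This number depends only on $A$, and equals one if $A$ is totally unimodular.

**Lemma 2** *Let $f(x)=\tilde r\cdot x-C(y+Ax)$, for any $\tilde r$ and $y$, and let $d,D\ge0$. If $\hat x$ maximizes $f$ over $[0,d]$, then some maximizer $x^*$ of $f$ over $[0,D]$ satisfies*
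$$\|x^*-\hat x\|_\infty\le\kappa\|d-D\|_1,\qquad \|A(x^*-\hat x)\|_\infty\le\kappa\|d-D\|_1.$$

Write $D^h=D(t_h)$, and define the forecast error of period $h$ by
$$e_h=\max\{\|D^h-d^h\|_1,\ \|D^{h+1}-d^{h+1}\|_1\}.$$
Call product $j$ *exposed* in period $h$ if $d_j^h<12\kappa e_h$. Let
$$\rho=\max\big(\{1\}\cup\{e_h:\text{some product is exposed in period }h\}\big).$$
Errors that are small relative to every product's remaining demand do not enter $\rho$, however large they are in absolute terms.

**Proposition 2** *On every sample path, the reservations $N$ accepted by $\pi^{BP}$ satisfy*
$$\Phi(0,D^0)-\big(r\cdot N-C(AN)\big)\le195\,\kappa^2mn^2L\rho^2+\eta H\|D^0\|_1.$$

**Proof** Let $b^h=D^h-D^{h+1}$ be the requests in period $h$. Let $N^h$ be those accepted, and let $y^h$ be the leg loads at time $t_h$. Since $D^H=0$, the left side equals $\sum_{h<H}\Delta_h$, where
$$\Delta_h=\Phi(y^h,D^h)-r\cdot N^h-\Phi(y^{h+1},D^{h+1}).$$

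Fix $h$, and use the notation $d,\hat x,\tilde r,\lambda$ of Section 4. Put
$$f(x)=r\cdot x-C(y^h+Ax),\qquad \tilde f(x)=\tilde r\cdot x-C(y^h+Ax).$$
Then $\Delta_h=\max_Pf-\max_Qf$, where $P=[0,D^h]$ and $Q=[N^h,N^h+D^{h+1}]\subseteq P$. The box $Q$ imposes $b_j^h\le x_j\le D_j^h$ for open $j$, and $0\le x_j\le D_j^{h+1}$ for closed $j$.

By Proposition 1 and Lemma 2, there is a maximizer $x^*$ of $\tilde f$ over $P$ with
$$\|x^*-\hat x\|_\infty\le\kappa e_h,\qquad \|A(x^*-\hat x)\|_\infty\le\kappa e_h.$$
Let $x^*+\delta^h$ be the coordinatewise projection of $x^*$ onto $Q$. Then $0\le\delta_j^h\le b_j^h$ for open $j$, and $-b_j^h\le\delta_j^h\le0$ for closed $j$.

*Only exposed products need adjustment.* If $j$ is not exposed, then $d_j/4\ge(\kappa+2)e_h$. If it is open, (2) gives
$$x_j^*\ge d_j/2-\kappa e_h\ge d_j/4+2e_h\ge b_j^h.$$
If it is closed, then
$$x_j^*\le d_j/2+\kappa e_h\le\tfrac34d_j-e_h\le D_j^{h+1}.$$
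In both cases $\delta_j^h=0$.

If $j$ is first exposed in period $h_0$, its requests from that period onward number $D_j^{h_0}\le d_j^{h_0}+e_{h_0}\le13\kappa\rho$. Hence
$$\sum_h\|\delta^h\|_1\le13\kappa n\rho.\tag{5}$$

*Each adjustment is cheap.* Any two points of $P$ are within $\ell_1$-distance $\|D^0\|_1$, and $\|r-\tilde r\|_\infty\le\eta$. Comparing a maximizer of $f$ over $P$ with $x^*+\delta^h\in Q$ therefore gives
$$\Delta_h\le\tilde f(x^*)-\tilde f(x^*+\delta^h)+\eta\|D^0\|_1.$$
Choose $\lambda'\in\partial C(y^h+A(x^*+\delta^h))$. Open products have $\hat x_j>0$ and closed products have $\hat x_j<d_j$. So (4) and the signs of $\delta^h$ imply $(\tilde r-A^\top\lambda)\cdot\delta^h\ge0$. By concavity,
$$\tilde f(x^*)-\tilde f(x^*+\delta^h)\le-(\tilde r-A^\top\lambda')\cdot\delta^h\le(\lambda'-\lambda)\cdot A\delta^h.$$
If $\delta^h\ne0$, then $e_h\le\rho$, and (1) and (5) give
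$$\|\lambda'-\lambda\|_\infty\le L(\kappa e_h+\|\delta^h\|_1+1)\le15\kappa nL\rho.$$
Also $\|A\delta^h\|_1\le m\|\delta^h\|_1$. Summing over $h$ and applying (5) completes the proof. ∎

### 5.2 Asymptotic Analysis

It remains to bound $E[\rho^2]$. For $0\le s\le T$, let
$$S(s)=\sum_j\ \sup_{s\le t\le T}|D_j(t)-k\mu_j(t)|.$$
The next lemma is a maximal inequality of a standard type. We prove it in the Appendix in the form we need.

**Lemma 3** *There is a constant $K$, depending only on $n$, such that for all $k$, $s$ and $z>0$, with $F=F(s)$,*
$$E[S(s)^2]\le KkE[F^2],\tag{6}$$
$$E\big[S(s)^2\,1(S(s)\ge z)\big]\le K\left\{\frac{(kE[F^2])^3}{z^4}+kE\Big[F^2\min\Big(1,\frac{F^4}{z^4}\Big)\Big]\right\}.\tag{7}$$

Under $(B_\theta)$, the relevant scale is
$$v_k=k^{1-1/(2\theta-1)}.$$
To see why, consider the time when $M(t)=v_k/k$. The forecast error then has order at most $\sqrt{v_k}$. Each product's expected remaining demand has order at least $k(v_k/k)^\theta$, which also equals $\sqrt{v_k}$. The next lemma shows that exposure at earlier times contributes no more than this.

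**Lemma 4** *We always have $E[\rho^2]=O(k)$. If $\mu_j(t)>0$ for all $j$ and all $t<T$, then $E[\rho^2]=o(k)$. Under $(B_\theta)$, $E[\rho^2]=O(v_k)$. These estimates depend only on $A$, the law of a stream, and the constants in $(B_\theta)$.*

We can now state the main result.

**Theorem 1** *In the model of Section 3.1, let $L$ be a curvature bound for $C$, and let $\pi^{BP}$ be the policy of Section 4. For every $k\ge1$:*

*(i) $\mathrm{Loss}(\pi^{BP})\le KLk$.*

*(ii) If $\mu_j(t)>0$ for all $j$ and all $t<T$, then $\mathrm{Loss}(\pi^{BP})\le\varepsilon_kLk$, where $\varepsilon_k\to0$.*

*(iii) Under $(B_\theta)$, $\mathrm{Loss}(\pi^{BP})\le KL\,k^{1-1/(2\theta-1)}$.*

*Here $K$ and $(\varepsilon_k)$ depend only on $A$, the law of a stream and, in (iii), the constants in $(B_\theta)$. They do not depend on the fares or on $C$.*

**Proof** We have $E\|D^0\|_1=kM(0)$ and $\eta H\le L/k$. Taking expectations in Proposition 2 gives
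$$\mathrm{Loss}(\pi^{BP})\le L\big(195\kappa^2mn^2E[\rho^2]+M(0)\big).$$
Apply Lemma 4, noting that $v_k\ge1$. ∎

Table 1 combines Theorem 1 with Lemma 1. The policy does not use $\theta$, so the same policy achieves every row.

| Demand | Binomial or Poisson model | Rate model |
|---|---|---|
| KvR's assumptions only | $O(k^{1/2})$ | $O(1)$ |
| Every product has demand until $T$ | $o(k^{1/2})$ | $o(1)$ |
| $(B_\theta)$ | $O(k^{1/2-1/(2\theta-1)})$ | $O(k^{-1/(2\theta-1)})$ |
| $(B_1)$, e.g. stationary Poisson | $O(k^{-1/2})$ | $O(k^{-1})$ |

Table 1: Loss of $\pi^{BP}$ with capacities $kc_i$ and $L$ of order $\chi_k$

The first row gives a bid-price counterpart of KvR's theorem under their own hypotheses. The last row shows that the difference from the best policy tends to zero, for arbitrary fares, when the products' demands run out at comparable rates.

## 6. Lower Bounds

We now show that the exponents cannot be improved. Take $T=1$, one leg of capacity $k$, and two products with $A=(1\ \ 1)$ and $r=(2,1)$. In the binomial and Poisson models, let $p=2/3$ and $q=3$. In the rate model, let $\xi$ be uniform on $[0,1]$ and $q=18/5$.

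A stream consists of two independent Poisson processes with
$$\mu_1(t)=1-t,\qquad \mu_2(t)=(1-t)^\theta.$$
This satisfies $(B_\theta)$ with $\beta=2^{-\theta}$ and $\alpha=6$. We also include a case labelled $\theta=\infty$, in which $\mu_2(t)=(1-2t)^+$ and $1/(2\theta-1)$ is read as zero. It satisfies KvR's assumptions.

**Lemma 5** *In each of the three models, let $u^*$ maximize $\phi(u)=u-C(u)$ over the non-negative integers. Then $u^*=3k/2+O(\sqrt k)$. There is $\gamma_0>0$ such that, for large $k$ and every integer $a\in[2,2\sqrt k]$,*
$$\phi(u^*)-\phi(u)\ge\gamma_0\chi_ka^2\quad\text{for all integers }u\ge0\text{ with }|u-u^*|\ge a.$$

**Theorem 2** *Fix $\theta\in[1,\infty]$ and one of the three models. There is $\gamma>0$ such that, on the above instance and for all large $k$, every non-anticipating policy $\pi$, randomized or not, has*
$$\mathrm{Loss}(\pi)\ge\gamma\,\chi_k\,k^{1-1/(2\theta-1)}.$$
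*Every policy that accepts at most $k$ requests for product 1, including PA, has loss at least $\gamma\sqrt k$.*

**Proof** Write $D_j=D_j(0)$, and let $G$ be the event $D_1\le u^*\le D_1+D_2$. The two outer terms are Poisson with means $k$ and $2k$, so $P(G)\to1$.

Let $R=D_1-N_1$ be the number of rejected high-fare requests, and let $W=D_1+N_2$. The policy earns $N_1+\phi(W-R)$. On $G$, the hindsight controller can earn $D_1+\phi(u^*)$. The sample-path loss is always non-negative, and on $G$ it is at least
$$R+\phi(u^*)-\phi(W-R).\tag{8}$$

For finite $\theta$, put $v=v_k$ and $\tau=1-v/k$. For $\theta=\infty$, put $v=k/2$ and $\tau=1/2$. For $k\ge2$ we have $1\le v\le k$. Let $X_1,X_2$ be the numbers of requests after $\tau$. They are independent Poisson variables, independent of the history at $\tau$, with $E[X_1]=v$ and $E[X_2]\le\sqrt v$.

Let $W_0$ count the product-1 requests and the accepted product-2 requests up to time $\tau$. Then
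$$W_0+X_1\le W\le W_0+X_1+X_2.$$
There are two cases.

- If $W_0+v+6\sqrt v\ge u^*$, then $X_1\ge v+10\sqrt v$ forces $W\ge u^*+4\sqrt v$.
- Otherwise, $X_1\le v$ and $X_2\le2\sqrt v$ together force $W\le u^*-4\sqrt v$.

Both events for $X_1$ have probability bounded away from zero, uniformly in $v\ge1$. This follows from the central limit theorem for large $v$ and directly for bounded $v$. Also $P(X_2\le2\sqrt v)\ge1/2$ by Markov's inequality. Hence
$$P(|W-u^*|\ge4\sqrt v)\ge\gamma_1$$
for an absolute constant $\gamma_1>0$.

Let $a=\lfloor2\sqrt v\rfloor$, so that $a\ge\max(2,\sqrt v)$. When $|W-u^*|\ge4\sqrt v$, either $R\ge a$ or $|W-R-u^*|\ge a$. By Lemma 5, expression (8) is then at least $\min(\sqrt v,\gamma_0\chi_kv)$. Since $\sqrt v\ge v/\sqrt k\ge\chi_kv$, we obtain
$$\mathrm{Loss}(\pi)\ge\big(\gamma_1-P(G^c)\big)\min(1,\gamma_0)\,\chi_kv.$$
This proves the first claim.

If $N_1\le k$, then $R\ge(D_1-k)^+$. By (8), the Cauchy–Schwarz inequality and the central limit theorem,
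$$\mathrm{Loss}(\pi)\ge E[(D_1-k)^+]-\sqrt{kP(G^c)}=\big((2\pi)^{-1/2}+o(1)\big)\sqrt k.$$
PA is such a policy, because its allocations never exceed mean demand. ∎

Thus the first, third and fourth rows of Table 1 have the best possible worst-case order. In the binomial and Poisson models, vanishing hindsight loss is attainable on all instances satisfying $(B_\theta)$ exactly when $\theta<3/2$. For finite $\theta$, Theorem 1 gives $\nu^{HO}-\nu^{**}=o(\sqrt k)$ on the above instance. PA therefore falls short of the optimal policy itself by order at least $\sqrt k$.

## 7. Conclusion

For network overbooking with separable convex costs, we bounded the hindsight loss by the curvature of the cost times the square of one forecast error. Under $(B_\theta)$, this gives the exact worst-case order of loss in each of KvR's three overbooking models. A bid-price policy with logarithmically many updates attains it.

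The lower bounds concern the hindsight benchmark and the worst instance in each class. They do not exclude smaller losses relative to $\nu^{**}$, or on particular instances. The constants may be large on large networks. We also assume that (3) is solved exactly, and we have not tested the policy numerically. Cancellations during the reservation period, and denied-service costs that couple the legs, are outside our model and are natural next questions.

## Appendix

**Proof of Lemma 1**

Here $C$ denotes the cost of one leg. In the binomial model, conditioning on the last reservation gives
$$C(u+1)-C(u)=qpP(Z(u)\ge c),$$
$$C(u+1)-2C(u)+C(u-1)=qp^2P(Z(u-1)=c-1).\tag{9}$$
The last probability is zero for $u<c$. Otherwise it is at most $K/\sqrt u\le K/\sqrt c$, by Stirling's formula. The slope of the interpolated cost changes only at integers, and $[u,u']$ contains at most $|u-u'|+1$ of them. This gives (1).

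In the Poisson model,
$$C'(u)=qpP(Z(u)\ge c),\qquad C''(u)=qp^2P(Z(u)=c-1).\tag{10}$$
The last probability is largest when $pu=c-1$, where it is at most $K/\sqrt c$.

In the rate model, $C=0$ for $u\le c$. For $u>c$, with the second identity holding almost everywhere,
$$C'(u)=q\int_{c/u}^1z\psi(z)\,dz,\qquad C''(u)=\frac{qc^2}{u^3}\psi(c/u)\le\frac{q\sup\psi}{c}.\tag{11}$$
In the last two models, $C'$ is thus Lipschitz on $\mathbb R$ with the stated constant. ∎

**Proof of Lemma 2**

Let $x^\circ$ be any maximizer over $[0,D]$, and let $\omega=(x^\circ-\hat x,\ A(x^\circ-\hat x))$. We use the conformal decomposition theorem of Rockafellar (1969): every vector in a subspace is a finite sum of elementary vectors, each of whose nonzero entries has the same sign as the corresponding entry of that vector. Write $\omega=\sum_sg^s$ in this way. Then $\sum_s|g_l^s|=|\omega_l|$ for every coordinate $l$.

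For each product $j$, put
$$\zeta_j=(\hat x_j-D_j)^++(x_j^\circ-d_j)^+.$$
At most one of the two terms is positive, and $\zeta_j\le\min(|\omega_j|,|d_j-D_j|)$. Define $\sigma_{sj}=\zeta_j/|\omega_j|$ if $g_j^s\ne0$, and $\sigma_{sj}=0$ otherwise. Let $\sigma_s=\max_j\sigma_{sj}\in[0,1]$, and write
$$\sum_s\sigma_sg^s=(w,Aw).$$
Each coordinate of this vector lies between zero and the corresponding coordinate of $\omega$. Moreover, $|w_j|\ge\sum_s\sigma_{sj}|g_j^s|=\zeta_j$. Its $l$-th coordinate has absolute value at most
$$\sum_j\sum_s\sigma_{sj}|g_l^s|\le\kappa\sum_j\sum_s\sigma_{sj}|g_j^s|=\kappa\sum_j\zeta_j\le\kappa\|d-D\|_1.$$

Set $x^*=\hat x+w$ and $x'=x^\circ-w$. Both lie coordinatewise between $\hat x$ and $x^\circ$. If $\hat x_j>D_j$, then $w_j\le-\zeta_j$, so $x_j^*\le D_j$. If $x_j^\circ>d_j$, then $w_j\ge\zeta_j$, so $x_j'\le d_j$. Hence $x^*\in[0,D]$ and $x'\in[0,d]$.

On each leg, the loads under $x^*$ and $x'$ lie between those under $\hat x$ and $x^\circ$ and have the same sum. Convexity of each $C_i$ gives
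$$f(x^*)+f(x')\ge f(\hat x)+f(x^\circ).$$
Since $f(x')\le f(\hat x)$, the point $x^*$ is a maximizer over $[0,D]$. ∎

**Proof of Lemma 3**

Let $(f_l,G_l)$, $l\le k$, be i.i.d. Suppose $f_l$ is a non-increasing, right-continuous, integer-valued function on $[s,T]$ with $0\le f_l\le G_l<\infty$. We first show that, for $b\in\{2,6\}$ and an absolute constant $K$,
$$E\sup_t\Big|\sum_l\big(f_l(t)-Ef_l(t)\big)\Big|^b\le KE\Big[\Big(\sum_lG_l^2\Big)^{b/2}\Big].\tag{12}$$
By symmetrization (van der Vaart and Wellner (1996), Lemma 2.3.1), the left side is at most $2^bE\sup_t|\sum_l\epsilon_lf_l(t)|^b$, where the $\epsilon_l$ are independent random signs.

Condition on the $(f_l,G_l)$ and put $V=\sum_lG_l^2$. We may assume $V>0$. The vectors $(f_1(t),\dots,f_k(t))$, together with $0$, form a finite chain in $\mathbb R_+^k$. For members $w\le w'$ of this chain,
$$\|w'-w\|_2^2\le\|w'\|_2^2-\|w\|_2^2.$$

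At level $i\ge0$, partition $[0,V]$ dyadically into $2^i$ equal intervals. Let $\Pi_i(w)$ be the smallest member of the chain whose squared norm lies in the same interval as that of $w$. Then $\Pi_0(w)=0$, and $\Pi_i(w)=w$ for large $i$. The difference $\Pi_{i+1}(w)-\Pi_i(w)$ takes at most $2^{i+1}$ values, each with squared norm at most $2^{-i}V$.

Since $E(\epsilon\cdot w)^6\le15\|w\|_2^6$, the conditional $L^6$ norm of $\max_w|\epsilon\cdot w|$ is at most
$$\sum_{i\ge0}(15\cdot2^{i+1})^{1/6}\,2^{-i/2}\sqrt V\le K\sqrt V.$$
The conditional $L^2$ norm is no larger. This proves (12).

Let $F_l$ be the value of $F(s)$ in stream $l$. Apply (12) with $b=2$ and $G_l=F_l$ to each product's remaining requests. This gives (6).

For (7), multiply stream $l$ by $1(F_l\le z)$ and by $1(F_l>z)$. Let $S'$ and $S''$ be the centered suprema for the two resulting processes, defined like $S(s)$. Then $S(s)\le S'+S''$, and therefore
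$$S(s)^2\,1(S(s)\ge z)\le64(S')^6/z^4+4(S'')^2.$$
By (12), $E[(S'')^2]\le KkE[F^21(F>z)]$. With $G=F\,1(F\le z)$, (12) also gives
$$E[(S')^6]\le K\big(kEG^6+3k^2EG^4EG^2+(kEG^2)^3\big)\le\tfrac52K\big(kEG^6+(kEG^2)^3\big).$$
The last step uses $(EG^4)^2\le EG^6\,EG^2$ and the arithmetic–geometric mean inequality. Combining these estimates proves (7). ∎

**Proof of Lemma 4**

If $t_h\ge s$, then $e_h\le S(s)+n$. If also $e_h\ge2z$ for some $z\ge0$, then either $e_h\le2n$ or $S(s)\ge e_h/2\ge z$. Thus
$$t_h\ge s,\quad e_h\ge2z\quad\Longrightarrow\quad e_h^2\le4n^2+4S(s)^2\,1(S(s)\ge z).\tag{13}$$
Taking $s=z=0$ and applying (6) proves the first claim.

For the second claim, fix $s<T$ and let $z=k\min_j\mu_j(s)/(24\kappa)>0$. Exposure in a period with $t_h<s$ implies $e_h\ge2z$. By (13),
$$\rho^2\le4n^2+4S(s)^2+4S(0)^2\,1(S(0)\ge z).$$
Since $z$ is proportional to $k$, (7) and dominated convergence show that the last term has expectation $o(k)$. Hence $\limsup_kE[\rho^2]/k\le KE[F(s)^2]$. The right side tends to zero as $s\uparrow T$, because there is almost surely no request at time $T$.

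For the third claim, we may assume $\alpha\le6$, since $F(t)$ is a non-negative integer. For the same reason, $E[F(t)^2]\le BM(t)$. Write $v=v_k\ge1$, and recall that $k(v/k)^\theta=\sqrt v$. For $i\ge0$, let
$$s_i=\min\{t\in[0,T]:M(t)\le2^iv/k\}.$$
These times are non-increasing in $i$ and are eventually zero.

If $i\ge1$ and $s_i\le t_h<s_{i-1}$, then for every $j$,
$$d_j^h\ge k\beta M(t_h)^\theta\ge\beta\,2^{(i-1)\theta}\sqrt v.$$
Exposure in such a period therefore implies $e_h\ge2z_i$, where $z_i=\beta2^{(i-1)\theta}\sqrt v/(24\kappa)$. By (13),
$$\rho^2\le4n^2+4S(s_0)^2+4\sum_{i\ge1}S(s_i)^2\,1(S(s_i)\ge z_i).$$

Both $kE[F(s_i)^2]$ and $kE[F(s_i)^\alpha]$ are at most $B2^iv$. Also $\min(1,x^4)\le x^{\alpha-2}$ for $x\ge0$. Lemma 3 now yields
$$E[\rho^2]\le Kv+K\sum_{i\ge1}\Big(2^{(3-4\theta)i}\,v+2^{(1-\theta(\alpha-2))i}\,v^{2-\alpha/2}\Big).$$
Both series converge, since $\theta\ge1$ and $\theta(\alpha-2)>1$. Finally, $v^{2-\alpha/2}\le v$. ∎

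**Proof of Lemma 5**

In the binomial and Poisson models, the marginal cost is $2P(Z(u)\ge k)$, by (9) and (10). By Chebyshev's inequality, for a suitable $K$ this is below one when $u\le3k/2-K\sqrt k$ and above one when $u\ge3k/2+K\sqrt k$. In the rate model, (11) gives $C'(u)=\frac95(1-k^2/u^2)$ for $u\ge k$, which equals one at $u=3k/2$. This locates $u^*$.

For large $k$, the second differences of $C$ at integers within $2\sqrt k$ of $u^*$ are at least $4\gamma_0\chi_k$, for some $\gamma_0>0$. In the first two models this follows from (9), (10) and Stirling's formula, because $k-1$ is within $O(\sqrt k)$ of the mean of $Z(u)$ in this range. In the rate model it follows from $C''(u)=\frac{18}5k^2/u^3$.

The first step away from $u^*$ in either direction does not increase $\phi$. Summing second differences gives
$$\phi(u^*)-\phi(u^*\pm a)\ge2\gamma_0\chi_k\,a(a-1)\ge\gamma_0\chi_ka^2.$$
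Concavity extends the bound to all integers with $|u-u^*|\ge a$. ∎

## References

Akan, M., B. Ata. 2009. Bid-price controls for network revenue management: Martingale characterization of optimal bid prices. *Mathematics of Operations Research* 34.

Arlotto, A., I. Gurvich. 2019. Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9.

Ata, B., M. Akan. 2015. On bid-price controls for network revenue management. *Stochastic Systems* 5.

Banerjee, S., D. Freund. 2025. Good prophets know when the end is near. *Management Science*.

Bumpensanti, P., H. Wang. 2020. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66.

Cook, W., A. M. H. Gerards, A. Schrijver, É. Tardos. 1986. Sensitivity theorems in integer linear programming. *Mathematical Programming* 34.

Cooper, W. L. 2002. Asymptotic behavior of an allocation policy for revenue management. *Operations Research* 50.

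Dai, J., A. J. Kleywegt, Y. Xiao. 2019. Network revenue management with cancellations and no-shows. *Production and Operations Management* 28.

Ekbatani, F., B. Natura, L. A. Végh. 2022. Circuit imbalance measures and linear programming. *Surveys in Combinatorics 2022*. Cambridge University Press.

Freund, D., J. Zhao. 2023. Overbooking with bounded loss. *Mathematics of Operations Research* 48. arXiv:2204.11148.

Hochbaum, D. S., J. G. Shanthikumar. 1990. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37.

Jasin, S., S. Kumar. 2012. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research* 37.

Jasin, S., S. Kumar. 2013. Analysis of deterministic LP-based booking limit and bid price controls for revenue management. *Operations Research* 61.

Karaesmen, I., G. van Ryzin. 2004. Coordinating overbooking and capacity control decisions on a network. Working paper, University of Maryland and Columbia University.

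Kunnumkal, S., K. Talluri, H. Topaloglu. 2012. A randomized linear programming method for network revenue management with product-specific no-shows. *Transportation Science* 46.

Li, M., J. Zhang. 2026. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

Reiman, M. I., Q. Wang. 2008. An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research* 33.

Rockafellar, R. T. 1969. The elementary vectors of a subspace of $R^N$. *Combinatorial Mathematics and Its Applications*. University of North Carolina Press.

Talluri, K., G. van Ryzin. 1998. An analysis of bid-price controls for network revenue management. *Management Science* 44.

van der Vaart, A. W., J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer.

Vera, A., S. Banerjee. 2021. The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67.
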